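\documentclass[12pt]{article}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,enumitem,natbib}
\usepackage[margin=1.15in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\s}{\mathsf{s}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\gb}{\bar\gamma}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Cross-Fitting Under Locality:\\
The Exact Stability Threshold for Every Number of Folds}
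\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{fava} proved a central limit theorem for $K$-fold cross-fitting from a locality condition and a bound on the mean-square stability $\gamma_n$ of the learner. Keeping his setting (i.i.d.\ data, equal folds, permutation-invariant learners) and all his other assumptions, I determine exactly which stability bounds guarantee a normal limit, for every number of folds and every moment order $p>2$. For bounded standardized scores, his requirement $\gamma_n=o(n^{-1/2}/K)$ can be relaxed to $\gamma_n=o(n^{-1/2})$, and no further, whenever $K=o(\sqrt n/\log n)$. The threshold then drops within a logarithmic window. Once $K$ is of order $\sqrt n$ or larger, it is $\gamma_n=o(1/n)$, which already suffices without locality. The lower bounds are explicit learners that satisfy locality and have non-normal limits. When $K/\sqrt n\to\infty$, such learners with $\gamma_n=O(1/n)$ bring the coverage of the nominal 95\% interval, computed with the true variance, arbitrarily close to Chebyshev's bound of about 74\%.
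\end{abstract}

\section{Introduction}

Normal confidence intervals for cross-fitting are usually justified by stability. Let $\gamma_n$ be the mean squared change in the standardized score when one training observation is redrawn. If $n\gamma_n\to0$, the estimator is close to an average of independent terms, for any number of folds \citep{bayle,austern,lei}. In nonregular problems, such as comparing two learners that converge to the same limit, this condition can fail and the folds can stay correlated. \citet{fava} showed that normality survives under a locality condition, which asks the average covariance between the training and testing roles of an observation to be nearly deterministic. His theorem still uses some stability. For bounded scores and $K$ folds, it requires $K\sqrt n\,\gamma_n\to0$.

This paper asks how much stability is needed once locality holds, and makes two contributions. First, I prove a central limit theorem (CLT) that removes the factor $K$ over almost the whole range in which locality is useful. Second, I construct learners showing that what remains of the requirement cannot be weakened, including a logarithmic term. Together, the two results give a necessary and sufficient condition on the stability rate.

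Leave-one-out cross-fitting gives a simple illustration. Let $W_i=(X_i,Y_i)$ consist of two independent fair signs, and give observation $i$ the score
\[
f_i=Y_i+\frac{X_i}{\sqrt n}\prod_{j\ne i}X_j .
\]
The learner records only the parity of its training sample, and $\gamma_n=2/(n+1)$. Given all observations except $W_i$, the covariance of $f_i$ with any other score is exactly $1/n$. Locality therefore holds with no error at all. Nevertheless,
\[
\frac1{\sqrt n}\sum_{i=1}^nf_i=\frac1{\sqrt n}\sum_{i=1}^nY_i+\prod_{j=1}^nX_j
\]
converges to a normal variable plus an independent sign. For leave-one-out, then, locality cannot relax the classical condition $n\gamma_n\to0$. For two folds, Fava's theorem relaxes it by a factor $\sqrt n$. His $K$-fold condition suggests that this gain shrinks gradually as $K$ grows.

I show that the gain stays intact up to nearly $\sqrt n$ folds and then disappears. Table~\ref{tab} gives the answer for bounded scores. With only $p>2$ moments the picture is the same, with the drop located at about $n^{(p-2)/(2p-2)}$ folds.

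\begin{table}[ht]
\centering\small
\caption{Stability needed for a normal limit with bounded standardized scores.}
\label{tab}
\smallskip
\begin{tabular}{@{}lll@{}}
\toprule
Number of folds & Known to suffice & Exact condition\\
\midrule
$K$ fixed & $\sqrt n\,\gamma_n\to0$ & $\sqrt n\,\gamma_n\to0$\\
$K=o(\sqrt n/\log n)$ & $K\sqrt n\,\gamma_n\to0$ & $\sqrt n\,\gamma_n\to0$\\
$K=\sqrt n/t_n$, $t_n\to\infty$, $t_n=O(\log n)$ & $n\gamma_n=o(t_n)$ & $\log(2+n\gamma_n)=o(t_n)$\\
$\liminf K/\sqrt n>0$ & $n\gamma_n\to0$ & $n\gamma_n\to0$\\
\bottomrule
\end{tabular}

\smallskip
\begin{minipage}{.95\linewidth}\footnotesize
\emph{Notes:} Assumption~\ref{ass} is maintained with $p=\infty$. The middle column combines \citet{fava} and \citet{bayle}. ``Exact'' refers to the worst case over learners, as in Theorem~\ref{thm.exact}.
\end{minipage}
\end{table}

The CLT starts from Fava's Stein bound, which involves the total influence of the observations on the estimator. I control this influence through the decomposition of \citet{hoeffding}. \citet{pintelas} and \citet{du} used the same decomposition to find the worst-case variance of cross-validation. They observed that an interaction among several observations is counted once for each fold that contains exactly one of them, so that interactions of order much larger than $K$ create little cross-fold covariance. The step taken here is to combine this count with stability to bound the influence.

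The lower bounds take most of the work. Non-normal limits for cross-fitting are known; \citet{heyan}, for instance, derive them for heterogeneity tests based on least squares. Parity rules as bad cases for cross-validation go back at least to \citet{kearns}, and \citet{pintelas} and \citet{du} use them to attain their variance bounds. One of my learners oscillates at a frequency tied to the fold size, an idea that \citet{nachum} used to make the covariance between folds large. These examples were not designed to satisfy locality. The difficulty here is to produce a non-normal limit that the local covariances do not detect. I do so with rare marks in the data. They contribute almost nothing to the estimator as test points, but change the fitted model substantially as training points. Their local covariance can be tuned to cancel that of the remaining data.

Section~\ref{sec.setup} fixes notation. Section~\ref{sec.threshold} states the CLT and the exact threshold, Section~\ref{sec.examples} describes the counterexamples, and Section~\ref{sec.conclusion} concludes. The proofs are in the appendix.

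\section{Setting and Notation}\label{sec.setup}

I use the $K$-fold framework of \citet[Appendix A]{fava}. The observations $W_1,\dots,W_n$ are i.i.d.\ with law $P$. For each $n$ in an infinite set of sample sizes, $K_n\ge2$ is a given divisor of $n$, and the indices are divided into folds $\s_1,\dots,\s_{K_n}$ of size $m_n=n/K_n$. Observation $i$ lies in fold $k(i)$, and $\Dc_{-i}$ denotes all the other observations.

A measurable, permutation-invariant algorithm $\mathcal A$ maps a training sample $D$ to a model, and the model determines a score $f_D(w)$. The estimator is the average held-out score, and its target is the average of the population means of the $K_n$ fitted scores. Subtracting $Pf_D=\int f_D\,dP$ from the score does not change the estimation error, so I assume $Pf_D=0$ throughout. A \emph{design} consists of a law $P$, an algorithm, a family of scores, and an infinite subset of the sample sizes along which limits are taken.

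Let $D_k$ be the sample outside fold $k$, and put
\[
f_i=f_{D_{k(i)}}(W_i),\qquad U_n=\frac1{\sqrt n}\sum_{i=1}^nf_i,\qquad \sigma_n^2=\E f_1^2\in(0,\infty),
\]
\[
V_n=\frac{\E U_n^2}{\sigma_n^2},\qquad T_n=\frac{U_n}{\sigma_n\sqrt{V_n}}.
\]
Thus $T_n$ is the estimation error divided by its true standard deviation. The mean-square stability coefficient is
\[
\gamma_n=\sigma_n^{-2}\,\E\big[\{f_D(W)-f_{D'}(W)\}^2\big],
\]
where $D$ is a sample of size $n-m_n$, $D'$ is $D$ with one observation redrawn, and $W\sim P$ is independent of both. The average conditional variance and the local covariance coefficients are
\[
\bar v_n=\frac1{K_n\sigma_n^2}\sum_{k=1}^{K_n}Pf_{D_k}^2,\qquad
r_i=\frac1{(K_n-1)\sigma_n^2}\sum_{j\notin\s_{k(i)}}\E[f_if_j\mid\Dc_{-i}],
\]
and $\bar r_n=n^{-1}\sum_ir_i$. The mean of $r_i$ is the correlation between two folds.

Fix $p\in(2,\infty]$, with $1/\infty=0$, and define
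\[
\ell_n=n^{\frac1{2(1-1/p)}}=n^{1-\alpha},\qquad \alpha=\frac{1-2/p}{2(1-1/p)}\in(0,1/2].
\]
Then $\ell_n^{1-1/p}=\sqrt n$. It will turn out that $\ell_n$ is the critical fold size and $n^\alpha$ the critical number of folds. Both equal $\sqrt n$ when $p=\infty$. I write $\leadsto$ for convergence in law, $d_W$ for the Wasserstein distance, and $\xi$ for a standard normal variable.

\section{An Exact Threshold for \texorpdfstring{$K$}{K}-Fold Cross-Fitting}\label{sec.threshold}

The following conditions are all the hypotheses of Theorem A.1 in \citet{fava} except stability.

\begin{assumption}\label{ass}
There are constants $\bar c<\infty$ and $\underline c>0$ such that:
\begin{enumerate}[label=\upshape(\roman*)]
\item (Moments). $\|f_1\|_p\le\bar c\,\sigma_n$ for all large $n$;
\item (Non-degeneracy). $V_n\ge\underline c$ for all large $n$;
\item (Scale). $\Var(\bar v_n)/V_n^2\to0$;
\item (Locality). $(K_n-1)^2\Var(\bar r_n)/V_n^2\to0$.
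\end{enumerate}
\end{assumption}

Fava's theorem concludes that $T_n\leadsto\Nc(0,1)$ if, in addition, $\ell_n(K_n-1)\gamma_n\to0$. In the first result, the number of folds multiplies only a logarithm of the stability coefficient.

\begin{theorem}[Normal Approximation]\label{thm.clt}
Under Assumption~\ref{ass}(i)--(ii), there is a constant $C$ depending only on $\bar c$ and $\underline c$ such that, for all large $n$,
\[
d_W(T_n,\xi)\le\frac{\sqrt{\Var\bar v_n}+(K_n-1)\sqrt{\Var\bar r_n}}{V_n}
+C\Big\{\ell_n\gamma_n+\frac{K_n}{n^\alpha}\log(2+n\gamma_n)\Big\}^{1-1/p}.
\]
\end{theorem}

The main result says that this bound and the classical condition $n\gamma_n\to0$ together cover every case in which stability and Assumption~\ref{ass} imply normality.

\begin{theorem}[Exact Stability Threshold]\label{thm.exact}
Fix $p\in(2,\infty]$, the numbers of folds $K_n$, and positive numbers $\gb_n$. The following statements are equivalent.
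\begin{enumerate}[label=\upshape(\alph*)]
\item $T_n\leadsto\Nc(0,1)$ in every design that satisfies Assumption~\ref{ass} and $\gamma_n\le\gb_n$.
\item The sequence $\gb_n$ satisfies
\begin{equation}\label{eq.criterion}
\min\Big\{n\gb_n,\ \ \ell_n\gb_n+\frac{K_n}{n^\alpha}\log(2+n\gb_n)\Big\}\to0 .
\end{equation}
\end{enumerate}
If \eqref{eq.criterion} fails, there are a design satisfying Assumption~\ref{ass} and $\gamma_n\le\gb_n$, and a number $z>0$, such that $\limsup_n\Pb(|T_n|\le z)<\Pb(|\xi|\le z)$.
\end{theorem}

The last statement means that the normal interval undercovers at some level even when its variance is known. The three main regimes follow directly from \eqref{eq.criterion}.

\begin{corollary}[Three Regimes]\label{cor}
\leavevmode
\begin{enumerate}[label=\upshape(\alph*)]
\item If $K_n=o(n^\alpha/\log n)$, then \eqref{eq.criterion} holds if and only if $\ell_n\gb_n\to0$.
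\item If $\liminf K_nn^{-\alpha}\log n>0$, then \eqref{eq.criterion} requires $\gb_n\le n^{-1+o(1)}$.
\item If $\liminf K_nn^{-\alpha}>0$, then \eqref{eq.criterion} holds if and only if $n\gb_n\to0$.
\end{enumerate}
\end{corollary}

\begin{remark}[Comparison with Fava's condition]
For fixed $K$, his trade-off between moments and stability is optimal for every $p$. For growing $K_n$, it can be improved by a power of $n$. With bounded scores and $K_n\asymp n^{1/3}$, for example, the requirement goes from $\gamma_n=o(n^{-5/6})$ to $\gamma_n=o(n^{-1/2})$. In the case $\gamma_n\asymp1/n$, his theorem permits $K_n=o(n^\alpha)$ folds, and Corollary~\ref{cor}(c) shows that this range cannot be extended.
\end{remark}

\begin{remark}[Scope]
Necessity in Theorem~\ref{thm.exact} concerns the class of all learners satisfying Assumption~\ref{ass}. A particular learner can have a normal limit beyond the threshold. \citet{pintelas}, for instance, proves normality for ridge regression with Gaussian data uniformly in the number of folds.
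\end{remark}

\section{Local Learners with Non-Normal Limits}\label{sec.examples}

I first treat a fixed number of folds and then a growing number. These two propositions prove necessity in Theorem~\ref{thm.exact}. The last result measures how badly normality can fail beyond the critical number of folds.

\begin{proposition}[Fixed Number of Folds]\label{prop.fixed}
Fix $K\ge2$, $p\in(2,\infty]$, and $c_0>0$. There is a design satisfying Assumption~\ref{ass} in which
\[
Pf_D^2=1\ \text{ for all }D,\qquad r_i=0\ \text{ for all }i,\qquad \ell_n\gamma_n\to c_0,
\]
and $T_n\leadsto T_\infty$, where $\E T_\infty^2=1$ and $\E T_\infty^6\ne15$.
\end{proposition}

Here the folds are exactly uncorrelated and every local covariance vanishes identically. No stronger concentration requirement on the $r_i$ can therefore improve the exponent. For $K=2$, the design also meets the normalization and every condition of Theorem 1 in \citet{fava} except stability.

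In this design, the fitted model is a direction in the plane. Ordinary training observations rotate it slightly, and each rare marked observation rotates it by a third of a turn. A small correction to the score makes the local covariances of these two motions cancel. The cube of the direction, viewed as a complex number, is unaffected by the marks. It carries the dependence between folds, which shows up in the sixth moment.

\begin{proposition}[Growing Number of Folds]\label{prop.growing}
Let $K_n\to\infty$ and $c_0>0$. Suppose that one of the following holds for all $n$:
\begin{enumerate}[label=\upshape(\alph*)]
\item $\ell_n\gb_n\ge c_0$;
\item $c_0\le n\gb_n\le n$ and $K_nn^{-\alpha}\log(2+n\gb_n)\ge c_0$.
\end{enumerate}
Then there is a design satisfying Assumption~\ref{ass} and $\gamma_n\le\gb_n$ in which $T_n\leadsto T_\infty$ and
\[
\Pb(|T_\infty|>z)/\Pb(|\xi|>z)\to\infty\qquad\text{as }z\to\infty .
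\]
\end{proposition}

Up to scaling and independent normal noise, the limit is a mixture $F(\xi)+s(\xi)\xi'$, with $\xi'$ an independent copy of $\xi$. The score has three parts. A smooth part produces $F(\xi)$. A \emph{carrier} produces $\xi'$ and changes sign with each marked training observation. A \emph{mask} removes the local covariance that would reveal that $s$ is not constant. Cases (a) and (b) differ only in the carrier. In case (b) it has very small scores that add up coherently across folds. The amplitude it needs grows exponentially with the expected number of marks per fold, which explains the logarithm in \eqref{eq.criterion}.

\begin{theorem}[Beyond the Critical Number of Folds]\label{thm.any}
Let $K_n/n^\alpha\to\infty$. Let $Q$ be any bounded random variable, independent of $\xi$, with $\E Q=0$ and $\E Q^2=1-\epsilon^2$, where $\epsilon\in(0,1)$. There is a design satisfying Assumption~\ref{ass} and $n\gamma_n=O(1)$ in which $T_n\leadsto Q+\epsilon\xi$. Consequently, for every $z\ge1$, the infimum of $\lim_n\Pb(|T_n|\le z)$ over these designs is $1-z^{-2}$.
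\end{theorem}

Chebyshev's inequality gives coverage at least $1-z^{-2}$ for any learner with finite variance. In this range, Assumption~\ref{ass} and $n\gamma_n=O(1)$, with unrestricted constants, add nothing to that guarantee. At $z=1.96$ it equals $73.97\%$.

\section{Conclusion}\label{sec.conclusion}

Under Fava's other assumptions, condition \eqref{eq.criterion} describes exactly the stability bounds that guarantee a normal limit. Locality relaxes the classical requirement by a factor $n^\alpha$ when $K_n=o(n^\alpha/\log n)$, and gives no relaxation once $K_n$ is of order $n^\alpha$. The counterexamples are artificial and do not suggest that forests or neural networks behave in this way. They show that a CLT beyond the threshold must use more about the learner than these assumptions record.

\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\section{Proofs}

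I write $K=K_n$, $m=m_n$, $\E_i=\E[\,\cdot\mid\Dc_{-i}]$, and $\ii=\sqrt{-1}$. The symbols $O_2$ and $o_2$ denote orders of magnitude of the $L^2$ norm. Define
\begin{equation}\label{eq.kernel}
c_i=\sqrt n\,\E_i[f_iU_n],\qquad
\Kc_n=\frac1n\sum_{i=1}^nc_i=\sigma_n^2\{\bar v_n+(K-1)\bar r_n\}.
\end{equation}
The last equality holds because $\E_if_i=0$ and the other scores in fold $k(i)$ do not involve $W_i$. Note that $\E\Kc_n=\E U_n^2$. The ratio $\Kc_n/\E\Kc_n$ is Fava's approximate Stein kernel.

\subsection{Auxiliary Results}

In this subsection, rescale so that $\sigma_n=1$, and let $\Delta_i=T_n-\E_iT_n$. By symmetry, $\E\Delta_i^2$ does not depend on $i$. The first lemma is contained in the proof of Theorem A.1 of \citet{fava}. I include a short proof for completeness.

\begin{lemma}[Stein Bound]\label{lem.stein}
If $\|f_1\|_p\le\bar c$ and $V_n>0$, then
\[
d_W(T_n,\xi)\le\E|\Kc_n/V_n-1|+4\bar c\sqrt{n/V_n}\,(\E\Delta_1^2)^{1-1/p}.
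\]
\end{lemma}

\begin{proof}
The distance is at most the supremum of $|\E[T_n\varphi(T_n)-\varphi'(T_n)]|$ over functions $\varphi$ such that $|\varphi'|\le1$ and $\varphi'$ is $2$-Lipschitz \citep[Lemma 2.4]{cgs}. Such functions satisfy $|\varphi'(t)-\varphi'(t')|\le2|t-t'|^{1-2/p}$. Since $\E_if_i=0$ and $T_n-\Delta_i$ is $\Dc_{-i}$-measurable,
\begin{align*}
\E[f_i\varphi(T_n)]&=\E[f_i\{\varphi(T_n)-\varphi(T_n-\Delta_i)\}]\\
&=\E\big[\E_i[f_i\Delta_i]\,\varphi'(T_n-\Delta_i)\big]+\varepsilon_1\\
&=\E\big[\E_i[f_i\Delta_i]\,\varphi'(T_n)\big]+\varepsilon_1+\varepsilon_2 .
\end{align*}
Let $1/r=1/p+1/2$. H\"older's inequality gives
\begin{align*}
|\varepsilon_1|&\le2\E\big[|f_i||\Delta_i|^{2-2/p}\big]\le2\bar c\|\Delta_i\|_2^{2-2/p},\\
|\varepsilon_2|&\le2\|f_i\Delta_i\|_r\|\Delta_i\|_2^{1-2/p}\le2\bar c\|\Delta_i\|_2^{2-2/p}.
\end{align*}
Use $c_i=\sqrt{nV_n}\,\E_i[f_i\Delta_i]$, sum over $i$, and divide by $\sqrt{nV_n}$.
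\end{proof}

\begin{lemma}[Influence Bound]\label{lem.influence}
If $V_n>0$, then
\[
\E\Delta_1^2\le\frac{1+2K\log(2+n\gamma_n)}n+\frac1{V_n}\Big(\frac{\gamma_n}2+\frac Kn\Big).
\]
Moreover, if $\|f_1\|_p\le\bar c$ and $n\gamma_n\to0$, then $T_n\leadsto\Nc(0,1)$.
\end{lemma}

The second statement is due to \citet{bayle}. The count in Step 1 is the one in \citet[Theorem 2]{pintelas} and \citet[Theorem 1]{du}.

\begin{proof}
\textbf{Step 1. Variance at each order.}
Let $N=n-m$. By permutation invariance and $Pf_D=0$, the Hoeffding decomposition of the score has the form
\[
f_D(W)=\sum_{A\subseteq D}\phi_{|A|}(W;A),
\]
where $\phi_d$ is symmetric in its $d$ training arguments and integrates to zero in each of its $d+1$ arguments. Put $w_d=\binom Nd\E\phi_d^2$. Orthogonality gives
\[
\sum_{d=0}^Nw_d=1,\qquad\sum_{d=0}^Nd\,w_d=\frac{N\gamma_n}2\le\frac{n\gamma_n}2 .
\]

For a set $S$ of $d+1$ indices, let $I(S)$ contain those $j\in S$ that share their fold with no other element of $S$. The Hoeffding component of $U_n$ indexed by $S$ is
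\[
U_S=n^{-1/2}\sum_{j\in I(S)}\phi_d(W_j;W_{S\setminus\{j\}}),
\]
so $\E U_S^2\le n^{-1}|I(S)|^2\E\phi_d^2$. Counting elements and ordered pairs of $I(S)$ yields, for $d\ge1$,
\[
\sum_{|S|=d+1}|I(S)|^2=n\binom Nd+nN\binom{N-m}{d-1}
=n\binom Nd\bigg\{1+d\,\frac{\binom{N-m}{d-1}}{\binom{N-1}{d-1}}\bigg\}.
\]
The last ratio is at most $\exp\{-(d-1)(m-1)/n\}$, which is at most $e^{1-d/K}$ because $d+m\le n$. Hence
\begin{equation}\label{eq.order}
E_d:=\sum_{|S|=d+1}\E U_S^2\le w_d\big(1+d\,e^{1-d/K}\big).
\end{equation}

\textbf{Step 2. Truncation.}
We have $\sum_dE_d=V_n$ and $nV_n\E\Delta_1^2=\sum_d(d+1)E_d$. Let $d_0=2K\log(2+n\gamma_n)$. Since $d\,e^{1-d/(2K)}\le2K$, every $d>d_0$ satisfies $d\,e^{1-d/K}\le2K/(2+n\gamma_n)$. Therefore
\[
\sum_d(d+1)E_d\le(1+d_0)V_n+\Big(1+\frac{2K}{2+n\gamma_n}\Big)\frac{n\gamma_n}2
\le(1+d_0)V_n+\frac{n\gamma_n}2+K,
\]
which is the first claim.

If $n\gamma_n\to0$, then $w_0\to1$, and \eqref{eq.order} gives $\sum_{d\ge1}E_d\le(1+e)n\gamma_n/2\to0$. Thus $U_n=n^{-1/2}\sum_i\phi_0(W_i)+o_2(1)$ and $V_n\to1$. Since $\|\phi_0\|_p\le\bar c$, Lyapunov's theorem applies.
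\end{proof}

\subsection{Proof of Theorem~\ref{thm.clt}}

Insert Lemma~\ref{lem.influence} into Lemma~\ref{lem.stein}, and use $V_n\ge\underline c$, $\sqrt n=\ell_n^{1-1/p}$, and $\ell_n/n=n^{-\alpha}$. Since $\E\Kc_n=V_n$, the first term in Lemma~\ref{lem.stein} is at most $\sqrt{\Var\Kc_n}/V_n$. Now apply \eqref{eq.kernel} and the triangle inequality. \qed

\subsection{Conventions for the Constructions}

Below, an observation consists of independent coordinates whose laws may depend on $n$. Each construction can be realized with one fixed $P$ and one fixed algorithm. Take $P$ uniform on $[0,1]$ and, for each $n$, represent the coordinates as measurable functions of a uniform variable. Keep only sample sizes that are large enough and that more than double at each step. The training size lies in $[n/2,n)$, so it then identifies $n$.

A \emph{sign} is uniform on $\{-1,1\}$. Marks occur with probability
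\[
\delta=\delta_0/\ell_n
\]
for a constant $\delta_0>0$. Thus
\begin{equation}\label{eq.delta}
n\delta=\delta_0n^\alpha\to\infty,\qquad n\delta^2=O(1),\qquad n^{-1/2}\delta^{1/p-1}=O(1).
\end{equation}
By \eqref{eq.kernel}, Assumption~\ref{ass} holds and $\E U_n^2\to\kappa$ whenever, for some constants $\sigma^2,\kappa>0$,
\begin{equation}\label{eq.verify}
\|f_1\|_p=O(1),\qquad Pf_{D_1}^2=\sigma^2+o_2(1),\qquad\Kc_n=\kappa+o_2(1).
\end{equation}

\subsection{Proof of Proposition~\ref{prop.fixed}}

\paragraph{Step 1. The learner.}
Take $\delta_0=c_0/6$. Let $w=(x,y,b)$, where $x$ and $y$ are signs and $b$ equals $-1,0,1$ with probabilities $\delta/2,1-\delta,\delta/2$. With $\omega=e^{2\pi\ii/3}$, set
\[
g(w)=\omega^be^{\ii x/\sqrt m},\qquad
a=\frac{(2-3\delta)\tan(m^{-1/2})}{\sqrt3\,\delta},\qquad
\tilde x=\frac{x-ab}{\sqrt{1+a^2\delta}}.
\]
For an angle $\vartheta$ chosen in Step 3, define
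\[
f_D(w)=\re\Big\{(\tilde x-\ii y)\,e^{\ii\vartheta}\prod_{W_j\in D}g(W_j)\Big\}.
\]
The variables $\tilde x$ and $y$ are centered and orthonormal, and $|g|=1$. Hence $Pf_D=0$ and $Pf_D^2=1$. Since $K$ is fixed, \eqref{eq.delta} gives $\|ab\|_p=a\delta^{1/p}=O(1)$ and $a^2\delta\to0$. In particular, $\|f_1\|_p=O(1)$. Also,
\[
\gamma_n=2(1-|\E g|^2)=2\big\{1-(1-\tfrac32\delta)^2\cos^2(m^{-1/2})\big\}=(6+o(1))\delta,
\]
so $\ell_n\gamma_n\to c_0$.

\paragraph{Step 2. Exact locality.}
Direct calculation gives
\[
\E[xg]=\ii(1-\tfrac32\delta)\sin(m^{-1/2}),\qquad
\E[bg]=\ii\tfrac{\sqrt3}2\delta\cos(m^{-1/2}).
\]
By the choice of $a$, $\E[\tilde xg]=0$. Clearly $\E[yg]=0$ as well. Let $i$ and $j$ lie in different folds. Given $\Dc_{-i}$, the score $f_i$ is a linear combination of $\tilde x_i$ and $y_i$, while $f_j$ is the real part of a constant multiple of $g(W_i)$. Thus $\E_i[f_if_j]=0$. It follows that $r_i=0$, $\Kc_n=V_n=1$, and Assumption~\ref{ass} holds.

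\paragraph{Step 3. The limit.}
Since $(\E\omega^{\pm b})^m=(1-3\delta/2)^m\to0$, the product of the $\omega^{b_j}$ over a fold is asymptotically uniform on the cube roots of unity. Moreover, $m^{-1/2}\sum_{j\in\s_k}(\tilde x_j-x_j)=o_2(1)$. The CLT within each fold gives
\[
T_n\leadsto T_\infty=K^{-1/2}\re(e^{\ii\vartheta}\Xi),\qquad
\Xi=\sum_{k=1}^K(\xi_k-\ii\xi_k')\prod_{l\ne k}\Omega_le^{\ii\xi_l}.
\]
Here all variables are independent, $\xi_k$ and $\xi_k'$ are standard normal, and $\Omega_k$ is uniform on the cube roots of unity. Up to an $o_2(1)$ error, $T_n$ is bounded in $L^4$. Hence $\E T_\infty^2=1$.

Expanding $\E e^{\lambda(\xi_1-\ii\xi_1')+\ii t\xi_1}=e^{\ii\lambda t-t^2/2}$ in powers of $\lambda$ gives
\[
\E[(\xi_1-\ii\xi_1')^je^{\ii t\xi_1}]=(\ii t)^je^{-t^2/2}.
\]
The multinomial theorem therefore yields
\[
\E\Xi^6=\sum_{j_1+\dots+j_K=6}\frac{6!}{j_1!\cdots j_K!}
\prod_{k=1}^K\E[\Omega_k^{6-j_k}]\,\{\ii(6-j_k)\}^{j_k}e^{-(6-j_k)^2/2}.
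\]
A factor vanishes unless $j_k$ is a multiple of three, and it also vanishes when $j_k=6$. Only the terms with two exponents equal to three remain, so
\[
\E\Xi^6=20\binom K2(3\ii)^6e^{-9-18(K-2)}\ne0 .
\]
As a function of $\vartheta$, $\E T_\infty^6$ is a trigonometric polynomial in which $e^{6\ii\vartheta}$ has coefficient $2^{-6}K^{-3}\E\Xi^6$. It is not constant, so some $\vartheta$ gives $\E T_\infty^6\ne15$. \qed

\subsection{A Masking Lemma}

Assume $K\to\infty$. An observation is now $w=(x,y,y_0,b)$. Here $x$ is a vector of five signs, $y$ is a vector of $J=J_n$ signs, $y_0$ is a sign, and $b\in\{-1,1\}$ has $\Pb(b=-1)=\delta$. Let $\chi_D$ be the product of the $b$-coordinates in $D$.

Consider a score $h_D(w)=\chi_D\,\Gamma_D\cdot y$, where $\Gamma_D\in\R^J$ is a symmetric function of the $y$-coordinates in $D$. Write $h_i=h_{D_{k(i)}}(W_i)$ and
\[
H_k=\frac1{\sqrt n}\sum_{j\in\s_k}h_j,\qquad H=\sum_kH_k,\qquad\kappa_{ik}=\sqrt n\,\E_i[h_iH_k],
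\]
and let $\gamma^h=\E[\{h_D(W)-h_{D'}(W)\}^2]$. Call $h$ a \emph{carrier} if:
\begin{enumerate}[label=(C\arabic*)]
\item $\sup|h|=O(1)$, and $\sup_D|Ph_D^2-\iota|\to0$ for some $\iota\in\{0,1\}$;
\item $H\leadsto\Nc(0,1)$ and $n^{-1}\sum_{i,k}\kappa_{ik}=1+o_2(1)$;
\item $\sum_k\|\kappa_{1k}\|_2=o(\sqrt K)$.
\end{enumerate}

Define the following functions of a real variable $t$:
\begin{gather*}
u=e^{-t^2/2},\qquad F=tu-u'=2te^{-t^2/2},\qquad\tau=uF'=2(1-t^2)e^{-t^2},\\
s=\sqrt{3-\tau},\qquad a=-us'/s,\qquad\beta=\sqrt{6-u^2-\iota s^2}.
\end{gather*}
Since $-1<\tau\le2$, we have $1\le s<2$ and $\beta\ge1$. All six functions are bounded, as are their derivatives of every order.

\begin{lemma}[Masking]\label{lem.mask}
Let $h$ be a carrier. For every constant $B\ge0$, there is a design satisfying Assumption~\ref{ass} in which
\[
T_n\leadsto T_\infty=\frac{F(\xi)+\sqrt{s(\xi)^2+B^2}\;\xi'}{\sqrt{3+B^2}},
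\qquad
\gamma_n\le\frac{C(n^{-1}+\gamma^h)}{6+B^2}
\]
for all large $n$. Here $\xi'$ is an independent copy of $\xi$, and $C$ does not depend on $B$.
\end{lemma}

\begin{proof}
It suffices to construct, for $B=0$, a score that does not use $y_0$, satisfies \eqref{eq.verify} with $\sigma^2=6$ and $\kappa=3$, and has the stated limit and stability. Adding $By_0$ to that score adds $B^2$ to $Pf_D^2$ and to $c_i$. It also adds an independent, asymptotically $\Nc(0,B^2)$ term to $U_n$, and it leaves $\sigma_n^2\gamma_n$ unchanged.

\paragraph{Step 1. The learner.}
Write $z=(t,q)\in\R\times\R^4$, and regard functions of $t$ as functions of $z$. Put $q^\perp=(-q_2,q_1,-q_4,q_3)$ and $\epsilon_n=K^{-1/8}$, and define a vector field on $\R^5$ by
\[
\bu(z)=\Big(u(t),\ \beta(t)\frac{q^\perp}{\sqrt{\epsilon_n^2+|q|^2}}\Big).
\]
The second block serves only to make the conditional variance of the score nearly constant. It is orthogonal to $q$ and has zero divergence, so
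\begin{equation}\label{eq.div}
\bu(z)\cdot z-\dv\bu(z)=F(t).
\end{equation}
The field is uniformly bounded, and its derivatives of order $j$ are $O(\epsilon_n^{-j})$. Its first derivatives are also at most $C\{1+(\epsilon_n^2+|q|^2)^{-1/2}\}$.

Next, let
\[
\psi(w)=\frac{(\E b)(b-\E b)}{\sqrt n\,\Var b}.
\]
By \eqref{eq.delta},
\begin{equation}\label{eq.psi}
\E\psi=0,\qquad\sqrt n\,\E[\psi b]=\E b,\qquad\|\psi\|_p=O(1),\qquad\|\psi\|_2\to0.
\end{equation}
With $Z_D=n^{-1/2}\sum_{W_j\in D}x_j$, the score is
\[
f_D(w)=\bu(Z_D)\cdot x+s(Z_D)h_D(w)+a(Z_D)\psi(w).
\]
Label its three parts S (smooth), C (carrier), and M (mask). The score is centered, and $\|f_1\|_p=O(1)$.

\paragraph{Step 2. Scale and stability.}
Let $q_D$ be the second block of $Z_D$. A sum of at least $n/2$ signs has atoms of mass $O(n^{-1/2})$. Hence $\Pb(|q_D|\le r)\le Cr^4$ for $r\ge n^{-1/2}$. Summing over dyadic values of $r$ between $\epsilon_n$ and $1$ gives
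\begin{equation}\label{eq.smallball}
\E\big[(\epsilon_n^2+|q_D|^2)^{-1}\big]\le C .
\end{equation}
The three parts of the score are orthogonal under $P$. By (C1), \eqref{eq.psi}, and \eqref{eq.smallball},
\[
Pf_D^2=u^2+\beta^2\Big(1-\frac{\epsilon_n^2}{\epsilon_n^2+|q_D|^2}\Big)+s^2Ph_D^2+a^2\|\psi\|_2^2=6+o_2(1),
\]
where the functions are evaluated at $Z_D$.

Redrawing one observation moves $Z_D$ by $O(n^{-1/2})=o(\epsilon_n)$. Along this move, $(\epsilon_n^2+|q|^2)^{1/2}$ changes by at most a factor of two. The derivative bound and \eqref{eq.smallball} then give $\E|\bu(Z_D)-\bu(Z_{D'})|^2\le C/n$. Since $s$ and $a$ are bounded and Lipschitz, $\sigma_n^2\gamma_n\le C(n^{-1}+\gamma^h)$.

\paragraph{Step 3. The limit of $U_n$.}
Let $Z_k=n^{-1/2}\sum_{j\in\s_k}x_j$ and $Z=\sum_kZ_k$, so that $Z_{D_k}=Z-Z_k$. Every fixed $L^r$ norm of $Z_k$, $r<\infty$, is $O(K^{-1/2})$. Therefore
\[
\sum_kZ_kZ_k^\top=I+O_2(K^{-1/2}),\qquad\sum_k|Z_k|^3=O_2(K^{-1/2}).
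\]
Let $\bv$ be a vector field bounded by $M$, together with its first two derivatives. For any random vector $Z^*$, a pathwise Taylor expansion gives
\begin{equation}\label{eq.taylor}
\sum_k\bv(Z^*-Z_k)\cdot Z_k=\bv(Z^*)\cdot Z-\dv\bv(Z^*)+O_2(MK^{-1/2}).
\end{equation}
This remains true if one term of the sum is omitted.

I also need a bound on weighted sums of the $H_k$. They are centered and exchangeable, so their covariance matrix has eigenvalues $\E H^2/K$ and $\E H_1^2-\E H_1H_2\le2\E h_1^2/K$. Both are $O(1/K)$, by (C1) and because $\E H^2=\E[n^{-1}\sum_{i,k}\kappa_{ik}]\to1$. If the weights $e_k$ are functions of the $x$-coordinates, they are independent of $(H_k)$, and so
\begin{equation}\label{eq.weights}
\Big\|\sum_ke_kH_k\Big\|_2\le C\max_k\|e_k\|_2 .
\end{equation}

Write $U_n=U^{\rm S}+U^{\rm C}+U^{\rm M}$. Equations \eqref{eq.taylor} and \eqref{eq.div} give $U^{\rm S}=F(Z)+o_2(1)$. Equation \eqref{eq.weights} gives
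\[
U^{\rm C}=\sum_ks(Z-Z_k)H_k=s(Z)H+O_2(K^{-1/2}).
\]
Given the $x$-coordinates, $U^{\rm M}$ is a sum of independent centered terms, so $U^{\rm M}=O_2(\|\psi\|_2)$. Since $Z$ and $H$ are independent,
\[
U_n\leadsto F(\xi)+s(\xi)\xi' .
\]

\paragraph{Step 4. Locality.}
It remains to prove that $\Kc_n=3+o_2(1)$. By symmetry, consider $i\in\s_1$, and let $Z^{(i)}=Z-x_i/\sqrt n$. Split $c_i$ into nine terms, such as $c^{\rm SC}=\sqrt n\,\E_i[f_i^{\rm S}U^{\rm C}]$. The first letter names the part of $f_i$, and the second names the part of $U_n$.

For a function $\varphi$ on $\R^5$, put
\[
\bar\varphi(z)=\E\varphi(z+x/\sqrt n),\qquad
\tilde\partial_\nu\varphi(z)=\sqrt n\,\E[x_\nu\varphi(z+x/\sqrt n)].
\]
By the fundamental theorem of calculus, $\tilde\partial_\nu\varphi$ is an average of translates of $\partial_\nu\varphi$ by vectors of length at most $\sqrt{5/n}$. If $\varphi$ depends only on $t$, then $\tilde\partial_\nu\varphi=0$ for $\nu\ne1$.

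\emph{Negligible terms.}
Integrating over $y_i$ or $b_i$ shows that $c^{\rm CS}=c^{\rm CM}=c^{\rm MS}=0$. Also, $c^{\rm MM}=a(Z-Z_1)^2\|\psi\|_2^2=o_2(1)$, and
\[
c^{\rm SM}=\frac{u(Z-Z_1)}{\sqrt n}\sum_{j\notin\s_1}\tilde\partial_1a(Z^{(i)}-Z_{k(j)})\,\psi(W_j)=O_2(\|\psi\|_2).
\]

\emph{The smooth term.}
For each coordinate $\nu$, apply \eqref{eq.taylor} with $\bv=\tilde\partial_\nu\bu$ and $Z^*=Z^{(i)}$:
\begin{align*}
\sqrt n\,\E_i[x_{i\nu}U^{\rm S}]
&=\bu_\nu(Z-Z_1)+\sum_{k\ne1}\tilde\partial_\nu\bu(Z^{(i)}-Z_k)\cdot Z_k\\
&=\bu_\nu(Z)+\partial_\nu\bu(Z)\cdot Z-\dv\partial_\nu\bu(Z)+O_2(\epsilon_n^{-3}K^{-1/2})\\
&=\partial_\nu F(Z)+O_2(K^{-1/8}).
\end{align*}
In the second line, replacing $\tilde\partial_\nu$ by $\partial_\nu$ and $Z^{(i)}$ by $Z$ costs $O_2(\epsilon_n^{-3}n^{-1/2})$. The third line uses the derivative of \eqref{eq.div}. Taking the inner product with the bounded vector $\bu(Z-Z_1)$ gives $c^{\rm SS}=\tau(Z)+o_2(1)$.

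\emph{The carrier term.}
Since $x_i$ is independent of $(y_i,b_i)$,
\[
c^{\rm CC}=\sum_ks(Z-Z_1)\,\E_i[s(Z-Z_k)]\,\kappa_{ik}.
\]
Each coefficient of $\kappa_{ik}$ equals $s(Z)^2+O_2(K^{-1/2})$. The error is a function of the $x$-coordinates, so it is independent of $\kappa_{ik}$. By (C3), $c^{\rm CC}=s(Z)^2\sum_k\kappa_{ik}+o_2(1)$.

\emph{The cancellation.}
The summand $s(Z-Z_1)H_1$ of $U^{\rm C}$ involves neither $x_i$ nor $b_i$, so it contributes to neither $c^{\rm SC}$ nor $c^{\rm MC}$. For $k\ne1$, $H_k$ is $b_i$ times a variable that does not involve $b_i$. Thus \eqref{eq.psi} gives $\sqrt n\,\E_i[\psi(W_i)H_k]=\E_iH_k$, and
\[
c^{\rm SC}+c^{\rm MC}=\E_i\Big[\sum_{k\ne1}e_kH_k\Big],
\]
with the $\Dc_{-i}$-measurable weights
\[
e_k=u(Z-Z_1)\,\tilde\partial_1s(Z^{(i)}-Z_k)+a(Z-Z_1)\,\bar s(Z^{(i)}-Z_k).
\]
Because $us'+as=0$, we have $|e_k|\le C(|Z_1|+|Z_k|+n^{-1/2})$. By \eqref{eq.weights} and Jensen's inequality, $c^{\rm SC}+c^{\rm MC}=O_2(K^{-1/2})$.

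Add the nine terms, average over $i$, and use (C2). The result is
\[
\Kc_n=\tau(Z)+s(Z)^2+o_2(1)=3+o_2(1).\qedhere
\]
\end{proof}

\subsection{Two Carriers}

Put $\lambda=\sqrt\delta$, $\varrho=(1-2\delta)\cos\lambda$, and $R=\varrho^{-m}$. For large $n$, $e^{-3\delta}\le\varrho<1$.

\begin{lemma}[Carriers]\label{lem.carriers}
Let $K\to\infty$.
\begin{enumerate}[label=\upshape(\alph*)]
\item There is a carrier with $\gamma^h\le8\delta$.
\item If $R=O(n^{\alpha/8})$, there is a carrier with $\gamma^h=O(R^2/n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), take $J=1$ and $h_D(w)=\chi_Dy$. Then $Ph_D^2=1$ and $\gamma^h=2\Var b\le8\delta$. Given the $b$-coordinates, $H$ is a normalized sum of independent signs. Finally, $\kappa_{ik}$ equals one if $k=k(i)$ and zero otherwise. Thus (C1)--(C3) hold with $\iota=1$. The proof of (b) has three steps.

\paragraph{Step 1. The score.}
Let $J=\lceil\log n\rceil$ and $A=R/(\sqrt n\tan\lambda)$. For $\nu=1,\dots,J$, set
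\[
g^\nu(w)=b\,e^{\ii\lambda y_\nu},\qquad G_D^\nu=\prod_{W_j\in D}g^\nu(W_j),\qquad
h_D(w)=A\sqrt{\frac2J}\sum_{\nu=1}^Jy_\nu\re G_D^\nu .
\]
This score has the required form. We have $\E g^\nu=\varrho$ and $\E[y_\nu g^\nu]=\ii\varrho\tan\lambda$. From \eqref{eq.delta},
\[
A\le RA=O(n^{-\alpha/4}),\qquad\lambda=O(A).
\]
Since $|h|\le A\sqrt{2J}\to0$, (C1) holds with $\iota=0$. Also,
\[
\gamma^h\le4A^2(1-\varrho^2)=O(A^2\delta)=O(R^2/n).
\]

\paragraph{Step 2. The sum.}
Suppress the superscript $\nu$. Let $G$ and $G_k$ be the products of $g_j=g(W_j)$ over the whole sample and over fold $k$. With a bar denoting complex conjugation, put
\[
\zeta_k=\frac A{\sqrt n}\,\bar G_k\sum_{j\in\s_k}y_{j\nu},
\qquad\text{so that}\qquad
H_k=\sqrt{\frac2J}\sum_\nu\re(G\zeta_k).
\]
The $\zeta_k$ are i.i.d., with $\E|\zeta_k|^2=A^2/K$ and
\[
\E\zeta_k=\frac A{\sqrt n}\,m\,\varrho^{m-1}(-\ii\varrho\tan\lambda)=-\frac{\ii}K.
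\]
In particular, $K^{-1/2}\le A$. Moreover, $\sum_k\zeta_k=-\ii+O_2(A)$, also when one term is omitted.

Let $\theta_\nu=\lambda\sum_{j=1}^ny_{j\nu}$ and $\chi=\prod_{j=1}^nb_j$, so that $G=\chi e^{\ii\theta_\nu}$. Then
\[
H=\chi\sqrt{\frac2J}\sum_\nu\sin\theta_\nu+O_2(A\sqrt J).
\]
The $\theta_\nu$ are i.i.d., symmetric, and independent of $\chi$. Since $n\delta\to\infty$, we have $\E\cos2\theta_\nu=(\cos2\lambda)^n\to0$, and so $\E\sin^2\theta_\nu\to1/2$. The CLT for bounded summands gives $H\leadsto\Nc(0,1)$.

\paragraph{Step 3. The local covariances.}
Let $i\in\s_1$. Then $\kappa_{i1}=Ph_{D_1}^2\le2A^2$. For $k\ne1$, the terms of $\E_i[h_iH_k]$ with different values of $\nu$ vanish. Using $\E_i[y_{i\nu}G]=\ii\varrho\tan\lambda\cdot G\bar g_i$, we obtain
\[
\kappa_{ik}=\frac{2\varrho R}J\sum_\nu\re(G\bar G_1)\,\re(\ii G\bar g_i\zeta_k).
\]
Hence $\|\kappa_{ik}\|_2\le2RA/\sqrt K$, which proves (C3).

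Next, $\E|g_i-1|^2=2(1-\varrho)=O(\lambda^2)$. Together with $\lambda=O(A)$ and Step 2, this gives
\[
\varrho\re\Big(\ii G\bar g_i\sum_{k\ne1}\zeta_k\Big)=\re G+O_2(A).
\]
By symmetry, for every $i$,
\[
\sum_k\kappa_{ik}=\frac2J\sum_\nu\re\big(G\,R\bar G_{k(i)}\big)\re G+O_2(RA).
\]
The variables $R\bar G_k$ are i.i.d.\ with mean one and modulus $R$. Their average over the folds is therefore $1+O_2(RK^{-1/2})=1+O_2(RA)$. Averaging over $i$ gives
\[
\frac1n\sum_{i,k}\kappa_{ik}=\frac2J\sum_\nu\cos^2\theta_\nu+O_2(RA)=1+o_2(1).
\]
This completes (C2).
\end{proof}

\subsection{Proof of Proposition~\ref{prop.growing}}

In case (a), take $\delta_0=1$ and the first carrier. Then $n^{-1}+\gamma^h=O(1/\ell_n)=O(\gb_n)$.

In case (b), take $\delta_0=\alpha c_0/24$. Since $m\delta=\delta_0n^\alpha/K\le(\delta_0/c_0)\log(2+n\gb_n)$,
\[
R\le e^{3m\delta}\le(2+n\gb_n)^{\alpha/8}=O(n^{\alpha/8}).
\]
The second carrier applies. It gives $n^{-1}+\gamma^h=O\{(2+n\gb_n)/n\}$, which is $O(\gb_n)$ because $n\gb_n\ge c_0$.

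In either case, Lemma~\ref{lem.mask} with a large enough constant $B$ gives $\gamma_n\le\gb_n$ for all large $n$. On the interval $[2,3]$, $\tau$ is negative and bounded away from zero. Thus, given $\xi=t\in[2,3]$, $T_\infty$ is normal with uniformly bounded mean and variance at least $1+c$, for some $c>0$. Since $\Pb(2\le\xi\le3)>0$, the ratio of the tail probabilities diverges. \qed

\subsection{Proof of Theorem~\ref{thm.exact} and Corollary~\ref{cor}}

Suppose \eqref{eq.criterion} holds. Every subsequence has a further subsequence along which one of the two entries of the minimum tends to zero. Both entries are increasing in $\gb_n$. Along that subsequence, $T_n\leadsto\Nc(0,1)$ by Lemma~\ref{lem.influence} for the first entry, or by Theorem~\ref{thm.clt} for the second. This proves (a).

Suppose \eqref{eq.criterion} fails. Along a subsequence, both entries are at least $2c_0>0$. After passing to a further subsequence, one of three cases holds.

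First, $\ell_n\gb_n\ge c_0$ and $K_n$ is constant. Apply Proposition~\ref{prop.fixed} with $c_0/2$. The laws of $|T_\infty|$ and $|\xi|$ differ but have the same second moment, so
\[
\int_0^\infty z\,\{\Pb(|T_\infty|>z)-\Pb(|\xi|>z)\}\,dz=0 .
\]
The integrand is right-continuous and not identically zero, so it is positive at some $z$.

Second, $\ell_n\gb_n\ge c_0$ and $K_n\to\infty$. Apply Proposition~\ref{prop.growing}(a).

Third, $\ell_n\gb_n<c_0$. Then, for large $n$, $c_0\le n\gb_n\le n$ and $K_nn^{-\alpha}\log(2+n\gb_n)\ge c_0$. These inequalities force $K_n\to\infty$, so Proposition~\ref{prop.growing}(b) applies.

In each case, $\Pb(|T_\infty|\le z)<\Pb(|\xi|\le z)$ for some $z$. The portmanteau theorem gives the last claim of the theorem, and hence the failure of (a).

For part (a) of the corollary, the minimum in \eqref{eq.criterion} is at least $\ell_n\gb_n$. Conversely, if $\ell_n\gb_n\to0$, then $\log(2+n\gb_n)=O(\log n)$ and the second entry tends to zero. For part (b), both entries stay away from zero along any subsequence on which $n\gb_n\ge n^c$ with $c>0$. For part (c), the second entry always stays away from zero. \qed

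\subsection{Proof of Theorem~\ref{thm.any}}

Take $\delta_0=1$, so that $m\delta=n^\alpha/K\to0$. Let $w=(y,b,t)$, where $y$ is a sign, $b\in\{0,1\}$ has mean $\delta$, and $t$ is uniform on $\R/\mathbb Z$. Choose a bounded measurable function $\varphi$ such that $\varphi(t)$ has the law of $Q$. Define
\[
\Theta_D=\sum_{W_j\in D}b_jt_j,\qquad
f_D(w)=\epsilon y+\frac b{\sqrt n\,\delta}\,\varphi(\Theta_D+t).
\]
For every $D$, $Pf_D=0$ and $Pf_D^2=\sigma_n^2=\epsilon^2+(1-\epsilon^2)/(n\delta)\to\epsilon^2$. By \eqref{eq.delta}, $\|f_1\|_p=O(1)$. Redrawing an observation changes $\Theta_D$ with probability at most $2\delta$. Hence $\sigma_n^2\gamma_n\le2\delta\cdot4/(n\delta)=8/n$.

Call observation $j$ marked if $b_j=1$, and isolated if it is the only marked observation in its fold. Let $N_1$ count the isolated observations and $N_2$ the other marked ones. Then $\E(N_1+N_2)=n\delta$ and $\E N_2\le n\delta\cdot m\delta$. Each count is a sum of $K$ independent terms with second moments at most $m\delta+(m\delta)^2$. Therefore
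\[
\frac{N_1}{n\delta}=1+o_2(1),\qquad\frac{N_2}{n\delta}=o_2(1).
\]
Let $\Theta=\sum_{j=1}^nb_jt_j$. If $j$ is isolated, then $\Theta_{D_{k(j)}}+t_j=\Theta$. It follows that
\[
U_n=\frac\epsilon{\sqrt n}\sum_jy_j+\varphi(\Theta)+o_2(1).
\]
Given that some observation is marked, $\Theta$ is uniform. It is also independent of the $y_j$. Thus $U_n\leadsto Q+\epsilon\xi$.

To check locality, take $i\in\s_1$. Integrating over $W_i$ gives
\[
c_i=\sigma_n^2+\frac1{n\delta}\sum_{j\notin\s_1}b_j\int_0^1
\varphi(\Theta_{D_1}+t)\,\varphi(\Theta_{D_{k(j)}}-b_it_i+t_j+t)\,dt .
\]
Every integral has absolute value at most one. With probability tending to one, fold $1$ has no marked observation. On that event, the integral equals $1-\epsilon^2$ for each isolated $j$. Hence $c_i\to1$ in probability. The convergence also holds in $L^2$, because $|c_i-\sigma_n^2|\le(N_1+N_2)/(n\delta)$ and this bound converges in $L^2$. So \eqref{eq.verify} holds with $\kappa=1$, and $T_n\leadsto Q+\epsilon\xi$.

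Finally, fix $z'>z\ge1$. Let $Q$ equal each of $\pm z'$ with probability $(1-\epsilon^2)/(2z'^2)$, and zero otherwise. The limit law is continuous, so the coverage converges to $\Pb(|Q+\epsilon\xi|\le z)$. This tends to $1-z'^{-2}$ as $\epsilon\to0$. Let $z'\downarrow z$. Chebyshev's inequality gives the matching lower bound. \qed

\end{document}
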